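# Observers for Linear Aperiodic Sampled-Data Systems: A Kalman–Ho–Narendra Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimation is studied for linear plants whose intersample times vary arbitrarily in a window $[T_1,T_2]$. The Kalman–Ho–Narendra criterion is extended to this setting: if the plant is observable and no constant period in the window is pathological, then the plant is observable uniformly over all sampling sequences. No Nyquist or small-jitter assumption is made. The proof uses the signed area of a polygon of phasors as a Lyapunov function. For plants with one output, and for multi-output plants with nonresonant frequencies, a convergent observer exists if and only if detectability survives every constant period in the window. A resonant two-output plant shows that some such hypothesis is needed. For plants with no exponentially unstable mode, a constant-gain hybrid observer exists whenever any observer does. The same argument yields a nonuniform sampling theorem for signals with compact multiband spectrum.

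**Index Terms.** Sampled-data systems, hybrid systems, observability, observer design, nonuniform sampling.

## I. Introduction

### A. Motivation

Sensors connected through a network deliver their data at irregular times. Often only a lower and an upper bound on the intersample time are known at the design stage. Ferrante and Seuret [1] proposed a hybrid observer for this situation, with one injection at the sampling times and another between them, and gave sufficient matrix inequalities for its design.

When such inequalities are infeasible, the cause may be the Lyapunov function, the architecture, or a lack of information in the samples. For periodic sampling, the last possibility is governed by the criterion of Kalman, Ho and Narendra [2]: observability can be lost only at the *pathological* periods, where two modes alias. This paper proves the corresponding theorem for aperiodic sampling and uses it to decide when observers exist.

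### B. Problem Formulation

Consider the plant
$$\dot z=Az,\qquad y=Cz,\qquad z\in\mathbb R^n,\quad y\in\mathbb R^p. \tag{1}$$
Fix a window $\mathcal T=[T_1,T_2]$ with $0<T_1\le T_2$. A sequence of sampling times is *admissible* if
$$0\le t_1\le T_2,\qquad t_{k+1}-t_k\in\mathcal T\quad\text{for all }k\ge1. \tag{2}$$
The estimation problem is *solvable* if some rule computes $\hat z(t)$ from the data $\{(t_k,y(t_k)):t_k\le t\}$ so that $z(t)-\hat z(t)\to0$ for every $z(0)$ and every admissible sequence. The rule may be nonlinear, time varying and infinite dimensional.

We ask for which $(A,C,\mathcal T)$ the problem is solvable. We also ask when it can be solved by the constant-gain observer of [1]:
$$
\begin{aligned}
&\dot{\hat z}=A\hat z+L\theta,&&\dot\theta=H\theta&&(t\ne t_k),\\
&\hat z^+=\hat z+F(y-C\hat z),\quad&&\theta^+=(I-CF)(y-C\hat z)\quad&&(t=t_k).
\end{aligned}\tag{3}
$$

### C. Related work

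The designs in [1], [3], [4] rest on sufficient Lyapunov conditions. Those in [5] are necessary and sufficient without jitter, and sufficient with jitter.

Observability under arbitrary irregular sampling has mainly been studied by counting zeros of exponential polynomials [6], [7]; see [8] for real spectra. Under (2), these counts apply when $T_2<2\pi/\Delta$, where $\Delta$ is the spread of the imaginary parts of the eigenvalues. This is the Nyquist regime. Beyond it, [2] and a continuity argument give an unspecified small window around each nonpathological period. Other works preserve observability by choosing the sampling pattern [9] or by randomizing it [10]. An algorithmic test for discrete-time plants with losses constrained by a finite automaton is given in [11].

Sampling theory has a similar gap. Sequences whose gaps stay below the Nyquist interval sample low-pass signals stably, and Gröchenig [12] proved this with Wirtinger's inequality. For multiband signals, one has Landau's necessary density condition [13], constructions of particular sampling sequences [14], and the classical ranges of alias-free uniform periods [15]. We know of no earlier result covering all sequences whose gaps vary over such a range. These sequences need not stay within a bounded distance of any lattice.

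### D. Outline of the Proposed Solution

Suppose that a scalar signal $f(t)=\sum_j c_je^{i\omega_jt}$ vanishes at every sampling time. At each of these times the phasors $c_je^{i\omega_jt}$, laid end to end, form a closed polygon. Over an intersample interval of length $h$, the $j$th edge turns by $\omega_jh$ modulo $2\pi$.

If the window contains no pathological period, these angles have the same cyclic order for all $h\in\mathcal T$. We lay the edges down in that order and show that the signed area of the polygon drops by a definite amount at every sample. The area is bounded, because the edge lengths are fixed. Hence a nonzero signal cannot vanish at all the samples.

As in [12], Wirtinger's inequality is used. Here it is applied in the angle variable, whereas [12] applies it in time, and this removes the Nyquist restriction.

### E. Contribution and organization

The results are as follows.

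1. For any number of outputs, an observable plant is uniformly observable on every window free of pathological periods (Theorem 2).
2. For plants with one output or with nonresonant frequencies, periodic sampling is the worst case (Theorem 3). This gives an exact solvability test for these plants, together with an observer whose estimate obeys any prescribed bound on its jumps (Theorem 5).
3. If $A$ has no eigenvalue with positive real part, (3) solves the problem whenever it is solvable (Theorem 6). Under the same spectral assumption, we characterize the windows on which a single-input plant can be stabilized by a constant sample-and-hold gain (Corollary 1).
4. If a compact spectrum is alias-free for every period in a window, then every bi-infinite sequence with gaps in that window samples it stably (Theorem 4).

Section II contains the analysis, Section III the observer design, and Section IV the examples.

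### F. Notation

The Euclidean norm is $|\cdot|$, the conjugate transpose of $x$ is $x^*$, and $\|\cdot\|$ is the induced matrix norm or the norm of $L^2(\mathbb R)$. Coordinates are chosen so that $A=\operatorname{diag}(A_u,A_s)$ and $C=[C_u\ \ C_s]$. Here $A_s$ is Hurwitz and all eigenvalues of $A_u$ have nonnegative real part. Either block may be absent.

### G. Preliminaries on Sampled Observability

**Definition 1.** A period $h>0$ is *pathological* for $A$ if two distinct eigenvalues satisfy $(\lambda-\lambda')h\in2\pi i\mathbb Z$. The matrix $A$ is *nonresonant* if, for each $\sigma\in\mathbb R$, the distinct numbers $\omega>0$ for which $\sigma+i\omega$ is an eigenvalue are linearly independent over $\mathbb Q$.

**Definition 2.** The pair $(A,C)$ is *uniformly observable on* $\mathcal T$ if there are an integer $N$ and $c>0$ such that
$$\sum_{k=0}^N|Ce^{A(s_k-s_0)}x|^2\ge c|x|^2 \tag{4}$$
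for all $x\in\mathbb R^n$ and all $s_0<\dots<s_N$ whose gaps $s_{k+1}-s_k$ lie in $\mathcal T$.

**Definition 3.** Let $\varepsilon=z-\hat z$. Observer (3) is *globally exponentially stable* (GES) if there are $M,\mu>0$ such that
$$|(\varepsilon,\theta)(t)|\le Me^{-\mu t}|(\varepsilon,\theta)(0)|$$
for all initial conditions and all admissible sequences.

At most $1+t/T_1$ jumps occur up to time $t$, so Definition 3 is equivalent to the hybrid stability notion of [1]. We use Wirtinger's inequality in the form
$$\int_0^D|w|^2\le (D/\pi)^2\int_0^D|w'|^2,$$
valid for Lipschitz $w$ with $w(0)=w(D)=0$.

## II. Signed Area and Observability Analysis

### A. An area inequality

For a bounded interval $J$ and $x\in L^1(J;\mathbb C^p)$, define
$$\mathcal S(x)=\operatorname{Im}\iint_{s<r}x(s)^*x(r)\,ds\,dr .$$
When $p=1$ and $\int x=0$, this is twice the signed area enclosed by the plane curve with velocity $x$. In all cases, $|\mathcal S(x)|\le\frac12(\int|x|)^2$.

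**Lemma 1.** *Let $0<g\le\pi$, let $\ell=2\pi-g$, and let $\psi:J\to[0,\ell]$ be nondecreasing. Set*
$$a=\int_Jx,\qquad b=\int_Je^{i\psi}x,\qquad a_\varphi=\int_{\{\psi<\varphi\}}x .$$
*Then*
$$\mathcal S(x)-\mathcal S(e^{i\psi}x)\ \ge\ \frac g{8\pi}\int_0^\ell|a_\varphi|^2d\varphi-\frac8g\left(|a|^2+|b|^2\right). \tag{5}$$

*Proof.* Let $v=e^{i\psi/2}x$. Since $e^{i\alpha}-1=2ie^{i\alpha/2}\sin(\alpha/2)$ and $\psi$ is nondecreasing,
$$
\begin{aligned}
\mathcal S(e^{i\psi}x)-\mathcal S(x)&=\iint_{s<r}2\sin\frac{\psi(r)-\psi(s)}2\,\operatorname{Re}\big(v(s)^*v(r)\big)\,ds\,dr\\
&=\iint_{J^2}\sin\frac{|\psi(r)-\psi(s)|}2\;v(s)^*v(r)\,ds\,dr .
\end{aligned}\tag{6}
$$

For $\varphi\in[0,\ell]$, define
$$w(\varphi)=2\int_{\{\psi<\varphi\}}\sin\frac{\varphi-\psi(s)}2\;v(s)\,ds .$$
By Fubini's theorem, $w$ is Lipschitz and, almost everywhere,
$$w'(\varphi)=\int_{\{\psi<\varphi\}}\cos\frac{\varphi-\psi(s)}2\;v(s)\,ds .$$
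Euler's formula gives
$$w(0)=0,\qquad iw(\ell)=e^{i\ell/2}a-e^{-i\ell/2}b,\qquad w'+\tfrac i2w=e^{i\varphi/2}a_\varphi . \tag{7}$$

Put $X=\int_0^\ell|w'|^2$ and $Y=\frac14\int_0^\ell|w|^2$. By the addition formula for the cosine,
$$|w'|^2-\tfrac14|w|^2=\iint_{\{\psi(s),\psi(r)<\varphi\}}\cos\Big(\varphi-\frac{\psi(s)+\psi(r)}2\Big)v(s)^*v(r)\,ds\,dr .$$
Integrating in $\varphi$ from $\max\{\psi(s),\psi(r)\}$ to $\ell$ yields
$$X-Y=\iint_{J^2}\Big[\sin\Big(\ell-\frac{\psi(s)+\psi(r)}2\Big)-\sin\frac{|\psi(r)-\psi(s)|}2\Big]v(s)^*v(r)\,ds\,dr .$$
The first sine contributes $\operatorname{Im}(e^{i\ell}b^*a)$, and the second is evaluated in (6). Therefore
$$\mathcal S(x)-\mathcal S(e^{i\psi}x)=X-Y-\operatorname{Im}(e^{i\ell}b^*a). \tag{8}$$

It remains to bound $X-Y$ from below. Let $\kappa=g/(4\pi)$, and extend $w$ affinely so that it vanishes at $\ell+g/2=2\pi(1-\kappa)$. By (7), the extension adds to $\int|w'|^2$ the amount
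$$E=\frac2g|w(\ell)|^2\le\frac4g(|a|^2+|b|^2).$$
Wirtinger's inequality gives $Y\le(1-\kappa)^2(X+E)$. Since $(1+\kappa)(1-\kappa)^2\le1-\kappa$, we get $(1+\kappa)Y\le(1-\kappa)X+E$. Equivalently,
$$X-Y\ge\kappa(X+Y)-E .$$
The last identity in (7) gives $\int_0^\ell|a_\varphi|^2d\varphi\le2(X+Y)$. Finally, $|b^*a|\le\frac12(|a|^2+|b|^2)$ and $\frac12\le\frac4g$. Substitution in (8) proves (5). ∎

### B. Sums of sinusoids

The next result is an Ingham-type inequality for aperiodic samples. For equal gaps, an inequality with better constants follows from [16].

**Theorem 1.** *Let $0<g\le\pi$, and let $\omega_1,\dots,\omega_m\in\mathbb R$ satisfy*
$$\operatorname{dist}\big((\omega_j-\omega_l)h,\,2\pi\mathbb Z\big)\ge g\qquad\text{for all }j\ne l,\ h\in\mathcal T. \tag{9}$$
*Let $f(t)=\sum_jc_je^{i\omega_jt}$ with $c_j\in\mathbb C^p$. Then, for all $s_0<\dots<s_N$ with gaps in $\mathcal T$,*
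$$\sum_{k=0}^N|f(s_k)|^2\ \ge\ \frac g{18}\Big(\frac{Ng^2}{32\pi}-m\Big)\sum_{j=1}^m|c_j|^2 . \tag{10}$$

*Proof.* Multiplying $f$ by $e^{-i\omega_1t}$, assume $\omega_1=0$. Let $\psi_j(h)\in[0,2\pi)$ be the residue of $\omega_jh$ modulo $2\pi$. By (9), these functions are continuous on $\mathcal T$ and never meet. Since $\mathcal T$ is connected, a single relabeling gives
$$0=\psi_1(h)<\psi_2(h)<\dots<\psi_m(h)\le2\pi-g\qquad\text{for all }h\in\mathcal T,$$
with consecutive differences at least $g$.

Let $x_k$ be the step function on $J=(0,m]$ equal to $c_je^{i\omega_js_k}$ on $(j-1,j]$. Apply Lemma 1 to $x_k$, with $\psi=\psi_j(s_{k+1}-s_k)$ on $(j-1,j]$. Then $e^{i\psi}x_k=x_{k+1}$, $a=f(s_k)$ and $b=f(s_{k+1})$.

For $\psi_j<\varphi<\psi_{j+1}$, the vector $a_\varphi$ is the partial sum $d_j=\sum_{l\le j}c_le^{i\omega_ls_k}$. Put $\Gamma=\sum_j|c_j|^2$. Since $|c_j|=|d_j-d_{j-1}|$ with $d_0=0$, we have $\Gamma\le4\sum_{j\le m}|d_j|^2$. Hence
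$$\int_0^\ell|a_\varphi|^2d\varphi\ge g\sum_{j<m}|d_j|^2\ge g\Big(\frac\Gamma4-|f(s_k)|^2\Big).$$
Using $g^2/(8\pi)\le2/g$ in (5), we obtain the dissipation inequality
$$\mathcal S(x_k)-\mathcal S(x_{k+1})\ge\frac{g^2}{32\pi}\Gamma-\frac{10}g|f(s_k)|^2-\frac8g|f(s_{k+1})|^2 .$$
Sum over $k=0,\dots,N-1$. The left side is at most $m\Gamma$, because $|\mathcal S(x_k)|\le m\Gamma/2$. This gives (10). ∎

### C. Conditions for uniform observability

A compactness argument reduces general plants to sums of sinusoids.

**Lemma 2.** *Suppose that $(A,C)$ is not uniformly observable on $\mathcal T$. Then there exist*

- *a nonzero real vector $x=\sum_ju_j$, where the $u_j$ are eigenvectors of $A$ for distinct eigenvalues $\sigma+i\omega_j$ with a common real part, and*
- *an infinite sequence $0=s_0<s_1<\cdots$ with gaps in $\mathcal T$,*

*such that*
$$f(t):=e^{-\sigma t}Ce^{At}x=\sum_jCu_j\,e^{i\omega_jt} \tag{11}$$
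*vanishes at every $s_k$.*

*Proof.* For each $N$, inequality (4) fails with $c=1/N$ for some unit vector and some gaps. Compactness of the unit sphere and of $\mathcal T^{\mathbb N}$ gives a unit vector $x^0$ and a sequence $0=r_0<r_1<\cdots$ with gaps in $\mathcal T$ such that $Ce^{Ar_k}x^0=0$ for all $k$.

By the Jordan decomposition, there are $\sigma\in\mathbb R$ and an integer $q\ge0$ such that
$$\xi(t):=t^{-q}e^{-\sigma t}e^{At}x^0=\sum_je^{i\omega_jt}v_j+o(1)\qquad(t\to\infty).$$
The sum is nonempty, and the $v_j$ are eigenvectors for distinct eigenvalues $\sigma+i\omega_j$.

Let $l\to\infty$ along a subsequence on which every $e^{i\omega_jr_l}$ converges and, for every $k$, $r_{l+k}-r_l$ converges to some $s_k$. The real vectors $\xi(r_l)$ then converge to a vector $x$ of the required form. Since $Ce^{A(r_{l+k}-r_l)}\xi(r_l)=0$, the limit satisfies $Ce^{As_k}x=0$. ∎

**Theorem 2 (aperiodic Kalman–Ho–Narendra theorem).** *Let $(A,C)$ be observable, with any number of outputs. If no $h\in\mathcal T$ is pathological for $A$, then $(A,C)$ is uniformly observable on $\mathcal T$.*

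*Proof.* Suppose not, and take $f$ and $(s_k)$ from Lemma 2. By the Hautus test, $Cu_j\ne0$ for every $j$. Since $\mathcal T$ is compact and contains no pathological period, (9) holds for some $g\in(0,\pi]$. For large $N$ the right side of (10) is positive, while the left side is zero. This is a contradiction. ∎

With several outputs, aliased modes may still be distinguished by their output directions. The next result allows for this.

**Theorem 3.** *Assume that $p=1$ or that $A$ is nonresonant. Then $(A,C)$ is uniformly observable on $\mathcal T$ if and only if $(e^{Ah},C)$ is observable for every $h\in\mathcal T$. When $p=1$, this holds if and only if $(A,C)$ is observable and $\mathcal T$ contains no pathological period.*

*Proof.* Taking equal gaps in (4) shows that uniform observability implies observability of every $(e^{Ah},C)$. This in turn implies observability of $(A,C)$.

Let $p=1$. At a pathological period, $e^{Ah}$ has a complex eigenspace of dimension at least two, which meets $\ker C$ nontrivially. So $(e^{Ah},C)$ is unobservable. Together with Theorem 2, this proves all claims for $p=1$.

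Now let $A$ be nonresonant. Assume that every $(e^{Ah},C)$, $h\in\mathcal T$, is observable but that uniform observability fails. Take $x$, $f$ and $(s_k)$ from Lemma 2. The function $f$ is real, is not identically zero, and has zeros. Hence it has $d\ge1$ positive frequencies $\nu=(\nu_1,\dots,\nu_d)$. Write $f(t)=\Phi(t\nu)$, where
$$\Phi(\vartheta)=\alpha_0+\sum_{j=1}^d(\alpha_j\cos\vartheta_j+\beta_j\sin\vartheta_j),\qquad\vartheta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d.$$
The coefficients lie in $\mathbb R^p$, and $(\alpha_j,\beta_j)\ne0$ for $j\ge1$.

Let $Z=\Phi^{-1}(0)$. The compact set $Z+[0,T_2]\nu$ contains $\{t\nu:t\ge0\}$, which is dense by Kronecker's theorem. So it equals $\mathbb T^d$. The set $Z$ is real algebraic in the cosines and sines, and is therefore a finite union of smooth submanifolds [17, Ch. 2]. One of them has dimension at least $d-1$, since otherwise $Z+[0,T_2]\nu$ would have measure zero.

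At a point of that submanifold, the projection that forgets a suitable coordinate, say $\vartheta_1$, is a submersion. Put
$$\Psi(\vartheta_2,\dots,\vartheta_d)=\Phi(\vartheta)-\alpha_1\cos\vartheta_1-\beta_1\sin\vartheta_1 .$$
On a nonempty open subset of $\mathbb T^{d-1}$ (a point if $d=1$), the values of $\Psi$ thus lie on the curve $\{\alpha_1\cos\tau+\beta_1\sin\tau:\tau\in\mathbb R\}$. By analyticity, $\Psi$ and $\Phi$ take all their values in $W=\operatorname{span}\{\alpha_1,\beta_1\}$. There are two cases.

*Case $\dim W=1$.* All vectors $Cu_j$ in (11) are then complex multiples of one vector. By Theorem 1, two frequencies of $f$ must satisfy $(\omega_j-\omega_l)h\in2\pi\mathbb Z$ for some $h\in\mathcal T$. A nontrivial combination of $u_j$ and $u_l$ is then an eigenvector of $e^{Ah}$ in $\ker C$. This is a contradiction.

*Case $\dim W=2$.* Identify $W$ with $\mathbb C$ by $\alpha_1\mapsto1$ and $\beta_1\mapsto i$. Then $|\Psi|^2=1$ on an open set, hence everywhere. A trigonometric polynomial of modulus one has a single term. Otherwise, the product of its lexicographically largest term with the conjugate of its smallest would be a nonconstant term of $|\Psi|^2$ that cannot cancel.

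Since $f(0)=0$, it follows that $f(t)=e^{i\nu_1t}-e^{i\nu't}$ with $\nu'\in\{0,\pm\nu_2,\dots,\pm\nu_d\}$. The zeros of this function form an additive group, which contains $h=s_1\in\mathcal T$. Thus $Ce^{Akh}x=0$ for all $k$, again a contradiction. ∎

**Remark 1.** For fixed $N$, the best constant in (4) depends continuously on $(A,C)$. Hence $N$ and $c$ can be chosen uniformly on any compact family of uniformly observable pairs. By Theorem 3, one such family consists of all single-output pairs with $\|A\|,\|C\|\le R$ and
$$\sum_{k<n}|Ce^{Akh}x|^2\ge|x|^2/R\qquad\text{for all }x\text{ and all }h\in\mathcal T.$$
For these plants, $N$ and $c$ depend only on $n$, $R$ and $\mathcal T$. In particular, they do not deteriorate as the damping rates of different modes approach each other.

### D. Multiband signals

The constants in Lemma 1 do not depend on the number of modes. This allows a continuum of frequencies.

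**Theorem 4.** *Let $\Omega\subset\mathbb R$ be compact. Suppose that $\omega\mapsto e^{i\omega h}$ is injective on $\Omega$ for every $h\in\mathcal T$. Then there are $c,c'>0$ such that*
$$c\|f\|^2\le\sum_{k\in\mathbb Z}|f(s_k)|^2\le c'\|f\|^2$$
*for every sequence $(s_k)_{k\in\mathbb Z}$ with gaps in $\mathcal T$ and every $f(t)=\int_\Omega x(\omega)e^{i\omega t}d\omega$ with $x\in L^2(\Omega)$.*

*Proof.* The upper bound is the Plancherel–Pólya inequality for $T_1$-separated sequences [18]. We prove the lower bound.

The compact set $\Omega-\Omega$ is disjoint from the closed set $\{2\pi q/h:q\in\mathbb Z\setminus\{0\},\,h\in\mathcal T\}$. So the hypothesis also holds for $\Omega'=\Omega+[-\beta,\beta]$, for some $0<\beta\le1/T_2$. The set $\Omega'$ is a finite union of disjoint compact intervals. Extend $x$ by zero and, after a modulation, assume $\min\Omega'=0$.

Let $\psi_h(\omega)\in[0,2\pi)$ be the residue of $\omega h$. It is jointly continuous on $\mathcal T\times\Omega'$, because $\omega h\in2\pi\mathbb Z$ only at the left endpoint $\omega=0$. Hence $\psi_h\le2\pi-g$ for some $g\in(0,\pi]$ independent of $h$.

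Write $\omega\prec\nu$ if $\psi_h(\omega)<\psi_h(\nu)$. By injectivity and continuity, this order does not depend on $h$. On each component of $\Omega'$, $\psi_h$ is affine with slope $h$. Laying the components end to end in the order $\prec$ identifies $\Omega'$, up to finitely many points, with an interval on which every $\psi_h$ is increasing.

Set $h_k=s_{k+1}-s_k$, $x_k(\omega)=x(\omega)e^{i\omega s_k}$ and $f_\nu(t)=\int_{\omega\prec\nu}x(\omega)e^{i\omega t}d\omega$. Lemma 1 and the substitution $\varphi=\psi_{h_k}(\nu)$ give
$$\mathcal S(x_k)-\mathcal S(x_{k+1})\ge\frac{gh_k}{8\pi}\int_{\Omega'}|f_\nu(s_k)|^2d\nu-\frac8g\big(|f(s_k)|^2+|f(s_{k+1})|^2\big).$$
By the Riemann–Lebesgue lemma in the plane, $\mathcal S(x_k)\to0$ as $|k|\to\infty$. Summing over $k$,
$$\sum_kh_k\int_{\Omega'}|f_\nu(s_k)|^2d\nu\le\frac{128\pi}{g^2}\sum_k|f(s_k)|^2. \tag{12}$$

Now consider the narrowband signals $q_\nu(t)=\int_\nu^{\nu+\beta}x(\omega)e^{i\omega t}d\omega$ for $\nu\in\mathbb R$. The function $\tilde q(t)=e^{-i(\nu+\beta/2)t}q_\nu(t)$ satisfies $\|\tilde q'\|\le\frac\beta2\|\tilde q\|$. Its $L^2$ distance from the step function equal to $\tilde q(s_k)$ on $[s_k,s_{k+1})$ is at most $T_2\|\tilde q'\|\le\frac12\|\tilde q\|$. Therefore
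$$\|q_\nu\|^2\le4\sum_kh_k|q_\nu(s_k)|^2 .$$
If $q_\nu\ne0$, then $[\nu,\nu+\beta]\subset\Omega'$ and $q_\nu=f_{\nu+\beta}-f_\nu$. By Plancherel's theorem,
$$\beta\|f\|^2=\int_{\mathbb R}\|q_\nu\|^2d\nu\le16\sum_kh_k\int_{\Omega'}|f_\nu(s_k)|^2d\nu .$$
With (12), this gives the lower bound with $c=\beta g^2/(2048\pi)$. ∎

**Remark 2.** For a bandpass spectrum $\{\omega:\omega_L\le|\omega|\le\omega_H\}$ with $\omega_L>0$, the hypothesis holds when
$$(q-1)\pi/\omega_L<T_1\le T_2<q\pi/\omega_H$$
for some integer $q\ge1$. These are the classical ranges for uniform bandpass sampling [15]. Within any compact part of such a range, the period may thus change arbitrarily at every sample.

## III. Observer Design

### A. Exact solvability and hard bounds on the jumps

Choose $\mu>0$ with $A_s+\mu I$ Hurwitz, and let $\chi=\|A\|+2\mu$. We combine a standard Kalman-like correction with forgetting (see, e.g., [19]) with the idea of [1] of sharing the injection between flows and jumps. The observer has state $(\hat z,\theta,P)$, with $\theta\in\mathbb R^n$, $\theta(0)=0$ and $P(0)=I$.

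Between samples,
$$\dot{\hat z}=A\hat z+\chi\theta,\qquad\dot\theta=(A-\chi I)\theta,\qquad\dot P=-A_u^\top P-PA_u-2\mu P. \tag{13a}$$
At $t=t_k$,
$$
\begin{gathered}
P^+=P+C_u^\top C_u,\qquad \eta_k=\begin{bmatrix}(P^+)^{-1}C_u^\top\\0\end{bmatrix}\big(y-C(\hat z+\theta)\big),\\
\hat z^+=\hat z+\rho_k\eta_k,\qquad\theta^+=\theta+(1-\rho_k)\eta_k .
\end{gathered}\tag{13b}
$$
The weights $\rho_k\in[0,1]$ may be chosen freely online. Taking $\rho_k=0$ makes the estimate continuous. Taking $\rho_k=\delta/\max\{\delta,|\eta_k|\}$ bounds its jumps by a given $\delta>0$, a requirement raised in the conclusion of [1].

**Theorem 5.** *For every plant (1), the following are equivalent.*

- *(i) The estimation problem is solvable.*
- *(ii) $(A_u,C_u)$ is uniformly observable on $\mathcal T$.*
- *(iii) There is $M$ such that (13) satisfies $|\varepsilon(t)|+|\theta(t)|\le Me^{-\mu t}|\varepsilon(0)|$ for all initial errors, admissible sequences and weights.*

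*If $p=1$ or $A_u$ is nonresonant, they are also equivalent to:*

- *(iv) $(e^{Ah},C)$ is detectable for every $h\in\mathcal T$.*

*The following condition implies (i) for every $p$, and is equivalent to (i) when $p=1$:*

- *(v) $(A,C)$ is detectable and no $h\in\mathcal T$ is pathological for $A_u$.*

*Proof.* Clearly (iii) implies (i). If (ii) fails, Lemma 2 applied to $(A_u,C_u)$ gives a solution of (1) that does not tend to zero and whose samples vanish along an admissible sequence. It produces the same data as the zero solution, so (i) fails.

Assume (ii). Below, the constants $M_j$ do not depend on the initial error, the sequence or the weights. With $\tilde A=A_u+\mu I$,
$$P(t)=e^{-\tilde A^\top t}e^{-\tilde At}+\sum_{t_k\le t}e^{-\tilde A^\top(t-t_k)}C_u^\top C_ue^{-\tilde A(t-t_k)} .$$
This is uniformly bounded, because $-\tilde A$ is Hurwitz and $T_1>0$. It is also uniformly positive definite. For $t<t_{N+1}$, use the first term. Afterwards, apply (4) to the last $N+1$ samples, which lie within $(N+1)T_2$ of $t$.

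Let $e=z-\hat z-\theta=(e_u,e_s)$ and $V=e_u^\top Pe_u$. During flows, $\dot e=Ae$ and $\dot V=-2\mu V$. At jumps, $e_s$ is unchanged and
$$e_u^+=(P^+)^{-1}(Pe_u-C_u^\top C_se_s).$$
Let $R$ be the matrix obtained by stacking $P^{1/2}$ on $C_u$, so that $P^+=R^\top R$. Then $Re_u^+$ is the orthogonal projection of $(P^{1/2}e_u,-C_se_s)$ onto the range of $R$. Hence $V^+\le V+|C_se_s|^2$, and
$$e^{2\mu t}V(t)\le V(0)+\sum_k\big|C_se^{(A_s+\mu I)t_k}e_s(0)\big|^2\le M_1|e(0)|^2 .$$
It follows that $|e(t)|\le M_2e^{-\mu t}|e(0)|$ and $|\eta_k|\le M_3e^{-\mu t_k}|e(0)|$. Moreover,
$$|\theta(t)|\le\sum_{t_k\le t}e^{-2\mu(t-t_k)}|\eta_k|\le M_4e^{-\mu t}|e(0)| .$$
Since $\varepsilon=e+\theta$ and $\varepsilon(0)=e(0)$, this proves (iii).

By the Hautus test, detectability of $(e^{Ah},C)$ is equivalent to observability of $(e^{A_uh},C_u)$. Likewise, detectability of $(A,C)$ is equivalent to observability of $(A_u,C_u)$. The claims about (iv) and (v) now follow from Theorems 2 and 3. ∎

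**Remark 3.** If the whole pair $(A,C)$ is uniformly observable on $\mathcal T$, one may use it in place of $(A_u,C_u)$ in (13), with no stable block. The proof then works for every sufficiently large $\mu$. Under the hypotheses of Theorem 2, every convergence rate is therefore achievable.

### B. Constant gains

Observer (13) computes its gain online. The next result shows that this is unnecessary for plants without exponential growth, including those with Jordan blocks on the imaginary axis. The gain comes from the parametric Lyapunov equation of low-gain design [20].

**Theorem 6.** *Suppose that $A$ has no eigenvalue with positive real part, and let $p$ be arbitrary. The estimation problem is solvable if and only if (3) is GES for some constant $F,L,H$. In that case, one can take $L=0$ and $H=0$. Alternatively, one can take $F=0$.*

*Proof.* GES implies solvability. Conversely, assume solvability, so that (ii) of Theorem 5 holds.

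First take $L=0$, $H=0$, and let the rows of $F$ belonging to $A_s$ be zero. The stable part of the error is then autonomous and acts on the rest as an exponentially decaying input. In Steps 1 and 2 we may thus assume $A=A_u$, with purely imaginary spectrum.

*Step 1: a bounded family of gains.* For $0<\gamma\le1$, let
$$P=\int_0^\infty e^{-\gamma s}e^{-A^\top s}C^\top Ce^{-As}ds\succ0,\qquad F=\frac1{n\gamma}P^{-1}C^\top . \tag{14}$$
Then $A^\top P+PA+\gamma P=C^\top C$. Multiply by $P^{-1}$ and take traces. Since $\operatorname{tr}A=0$,
$$\operatorname{tr}(CP^{-1}C^\top)=n\gamma,\qquad\text{and hence}\qquad CP^{-1}C^\top\preceq n\gamma I. \tag{15}$$

Let $f(s)=Ce^{-As}x$. For every $r$, the eigenvalues of $e^{-Ar}$ have modulus one. The Cayley–Hamilton theorem thus gives $|f(s)|\le\sum_{j=1}^n\binom nj|f(s+jr)|$, and so
$$|f(s)|^2\le4^n\sum_{j=1}^n|f(s+jr)|^2 .$$
Integrating over $s\in[0,1]$ and $r\in[0,1/\gamma]$,
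$$\frac1\gamma\int_0^1|f|^2\le n4^n\int_0^{(n+1)/\gamma}|f|^2\le n4^ne^{n+1}\,x^\top Px .$$
By observability, $P\succeq(c_1/\gamma)I$ with $c_1>0$ independent of $\gamma$. Together with (15), this gives
$$F^\top F\preceq\frac\gamma{c_1}F^\top PF\preceq\frac1{nc_1}I .$$
So $F$ is bounded independently of $\gamma$, and the constants $M_j$ below can be chosen independently of $\gamma$.

*Step 2: stability.* Let $\varepsilon_k$ be the error just before $t_k$, and let $V(\varepsilon)=\varepsilon^\top P\varepsilon$. By (15), a jump lowers $V$ by at least $|C\varepsilon_k|^2/(n\gamma)$. During flows, $\dot V\le|C\varepsilon|^2$. Hence
$$V(\varepsilon_{k+1})\le V(\varepsilon_k)-\frac{|C\varepsilon_k|^2}{n\gamma}+M_1|\varepsilon_k|^2 . \tag{16}$$
The error recursion gives
$$e^{A(t_{k+j}-t_k)}\varepsilon_k=\varepsilon_{k+j}+\sum_{l=0}^{j-1}e^{A(t_{k+j}-t_{k+l})}FC\varepsilon_{k+l}.$$
Applying $C$ and using (4), we get $|\varepsilon_k|^2\le M_2\sum_{j=0}^N|C\varepsilon_{k+j}|^2$. Boundedness of $F$ also gives $\sum_{j=0}^N|\varepsilon_{k+j}|^2\le M_3|\varepsilon_k|^2$. Summing (16) over $N+1$ steps,
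$$V(\varepsilon_{k+N+1})\le V(\varepsilon_k)-\Big(\frac1{n\gamma M_2}-M_1M_3\Big)|\varepsilon_k|^2 .$$
Fix $\gamma$ so small that the bracket is positive. Then $\varepsilon$ decays exponentially, uniformly over admissible sequences. So does $\theta$, which equals $(I-CF)C\varepsilon_k$ on $(t_k,t_{k+1})$.

*Step 3: removing the jumps.* Return to the full plant, and call the gain just constructed $F_0$. In (3), take $F=0$, $L=\varrho F_0$ and $H=-\varrho I$. Then $\varepsilon_{k+1}=G_\varrho(t_{k+1}-t_k)\varepsilon_k$, where
$$G_\varrho(h)=e^{Ah}-\int_0^h\varrho e^{-\varrho s}e^{A(h-s)}ds\;F_0C .$$
As $\varrho\to\infty$, $G_\varrho(h)\to e^{Ah}(I-F_0C)$ uniformly on $\mathcal T$. All products of some fixed length of the limit matrices have norm at most $1/2$. For large $\varrho$, the corresponding products of the $G_\varrho(h)$ have norm at most $3/4$. Since $\theta$ is reset to $C\varepsilon_k$ at $t_k$, the observer is GES. ∎

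Duality gives an exact answer to the sample-and-hold stabilization problem for single-input plants of this class. The controller has no advance knowledge of the sampling times.

**Corollary 1.** *Consider $\dot z=Az+Bu$ with a scalar input, where $A$ has no eigenvalue with positive real part. The following are equivalent.*

- *(a) For some constant $K$, the feedback $u(t)=Kz(t_k)$, $t\in[t_k,t_{k+1})$, is exponentially stabilizing uniformly over all admissible sequences with $t_1=0$.*
- *(b) $(A,B)$ is stabilizable and no $h\in\mathcal T$ is pathological for $A_u$.*

*Proof.* Stabilizability is necessary for (a). If $h\in\mathcal T$ is pathological for $A_u$, then $e^{Ah}$ has a left eigenspace of dimension at least two for an eigenvalue of modulus one. Some nonzero vector in it annihilates $\int_0^he^{As}B\,ds$, so stabilization fails for the constant period $h$. Thus (a) implies (b).

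Assume (b). It suffices to stabilize the controllable pair $(A_u,B_u)$. Let
$$\bar A=\begin{bmatrix}A_u&B_u\\0&0\end{bmatrix},\qquad\bar B=\begin{bmatrix}0\\1\end{bmatrix}.$$
The pair $(\bar A^\top,\bar B^\top)$ is observable. The added eigenvalue $0$ creates no new pathological period: if it aliases with $i\omega\ne0$, then $i\omega$ aliases with $-i\omega$. Theorem 2 and Steps 1–2 above give $F$ such that products of the matrices $e^{\bar A^\top h}(I-F\bar B^\top)$, $h\in\mathcal T$, decay uniformly exponentially.

By (14) and (15), $\bar B^\top F=1$. Write $F^\top=[-K\ \ 1]$. Then
$$I-\bar BF^\top=\begin{bmatrix}I&0\\K&0\end{bmatrix}$$
is the jump map of $(z_u,u)$ under the sampled feedback $u=Kz_u(t_k)$, and $\bar A$ is its flow matrix. Up to bounded factors at the ends, the closed-loop transition matrices are transposes of the above products. This proves (a). ∎

## IV. Examples

*The plant of [1].* This single-output observable plant has eigenvalues $0.1\pm i$ and is treated in [1] on the window $[0.5,1.1]$. Its pathological periods are the positive multiples of $\pi$. By Theorem 5, the problem is solvable exactly on the windows that contain none of them.

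*Sampling beyond the Nyquist bound.* Consider an observable single-output plant with eigenvalues $\pm9i,\pm10i,\pm11i$. Zero counting covers $T_2<\pi/11\approx0.286$. The pathological periods are $2\pi k/D$, with $k\ge1$ and $D\in\{1,2,18,19,20,21,22\}$. None lies in the intervals
$$\Big(\frac{k\pi}9,\ \frac{(k+1)\pi}{11}\Big),\qquad k=1,2,3,4 .$$
Theorems 5 and 6 thus give a constant-gain observer (3) on each of the windows $[0.35,0.57]$, $[0.70,0.85]$ and $[1.05,1.14]$. The last reaches almost four times the Nyquist bound. On $[1.04,1.14]$, which contains $\pi/3$, no observer of any kind exists.

*A resonant plant with two outputs.* Let
$$A=\operatorname{diag}(A_0,2A_0),\qquad A_0=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}7&0&2&0\\0&-1&0&2\end{bmatrix},$$
and let $\mathcal T=[2.6,3.7]$. The only pathological period in $\mathcal T$ is $\pi$. There $e^{A\pi}=\operatorname{diag}(-I,I)$, and $C$ is injective on both eigenspaces. Hence $(e^{Ah},C)$ is observable for every $h\in\mathcal T$.

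However, the solution $z(t)=(\cos t,\sin t,\cos2t,\sin2t)$ has output
$$y(t)=(4\cos t-1)\,(\cos t+2,\ \sin t).$$
The gaps between its zeros alternate between $2\arccos\frac14\approx2.636$ and $2\pi-2\arccos\frac14\approx3.647$. Both lie in $\mathcal T$, so the problem is not solvable. The hypothesis of Theorem 3 therefore cannot be dropped.

## V. Conclusion

An observable linear plant remains uniformly observable under all sampling sequences with gaps in a window free of pathological periods. The proof rests on a dissipation inequality for a signed area, which also gives stable nonuniform sampling of compact alias-free spectra. For single-output plants and for nonresonant plants, the existence of an observer is decided by the constant periods in the window. For plants without exponentially unstable modes, the architecture of [1] works on every window on which any observer does.

Two cases are not settled here. For resonant multi-output plants, the absence of pathological periods is sufficient (given detectability) and the periodic test is necessary, but we give no exact spectral test. For exponentially unstable plants, our observer uses gains that depend on the past sampling times, and no claim is made about constant gains.
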